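# Exactly Convex Mini-Batch Surrogates for Estimable Cost Functionals: The Worst-Case Price Is Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural optimal transport (OT) with a general cost functional needs the functional to be convex and to have a mini-batch estimator. These requirements conflict: stochastic gradient methods optimize the expectation of the estimator, which may be non-convex at every batch size. We ask when a convex functional can be uniformly approximated by one that is *exactly* convex and has an *exactly* unbiased estimator with a fixed batch size. We prove that this is possible whenever the functional has any bounded Lipschitz mini-batch estimator with small bias. The new batch size is polynomial in the old one, the inverse accuracy and the data dimension $D$. For convex functionals that are 1-Lipschitz in the energy distance, a batch of size $O(\sqrt D/\varepsilon^3)$ gives accuracy $\varepsilon$. Conversely, at a small fixed accuracy, some such functionals need a batch of size $\Omega((D/\log D)^{1/5})$, whatever the estimator, although their plug-in estimators have dimension-free bias. The exponents in the upper and lower bounds do not match, and we do not bound running time.

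## 1 Introduction

Asadulaev et al. (2024) compute OT plans for a convex functional $\mathcal F$ by solving a maximin problem over a potential and a stochastic map. Their theory covers general convex functionals. Their algorithm also requires an estimator of $\mathcal F$, and they single out its construction as a limitation of the method. In their examples, $\mathcal F$ is linear or quadratic, so an unbiased estimator is at hand. Natural choices such as a worst-case cost are not of this form.

One could evaluate $\mathcal F$ on the empirical distribution of a batch. The objective actually optimized is then a different functional. It can have collapsed local minima that are far from optimal, however large the batch (§2). We therefore look for a *convex surrogate*: a functional close to $\mathcal F$ that meets both requirements exactly.

The **main contributions** of this paper are:

1. We construct convex surrogates with batch size $O(\sqrt D/\varepsilon^3)$ for all convex functionals that are 1-Lipschitz in the energy distance (§4.1).
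2. We show that any bounded Lipschitz estimator of a convex functional, with bias at most $\varepsilon$, yields a convex surrogate of accuracy $10\varepsilon$ with a polynomially larger batch (§4.2). The main step is an explicit estimator for the maximum of $M$ bounded classic costs, with batch size $O(\varepsilon^{-2}\log^2M)$.
3. We prove that a power of $D$ is unavoidable in both results, even for estimators of arbitrarily large variance (§4.3).

Thus the method extends, in principle, to every convex functional with such an estimator, and its duality gap guarantee carries over (§5).

**Notations.** The sets $\mathcal X,\mathcal Y$ are compact. Except in the example of §2, they are scaled so that $\mathcal W=\mathcal X\times\mathcal Y$ lies in the unit ball of $\mathbb R^D$. We write $w=(x,y)$. The set $\Pi(\mathbb P)$ consists of the distributions on $\mathcal W$ with first marginal $\mathbb P$, and $\Pi(\mathbb P,\mathbb Q)$ of those that also have second marginal $\mathbb Q$. The letters $c,C$ denote positive absolute constants.

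## 2 Background

**General OT.** The problem is to minimize a convex lower semi-continuous functional $\mathcal F$ over $\Pi(\mathbb P,\mathbb Q)$ (Paty & Cuturi, 2020). A stochastic map $T(x,z)$ with latent noise $z$ represents a plan $\pi_T\in\Pi(\mathbb P)$. By Asadulaev et al. (2024, Theorem 1), the optimal value equals

$$\sup_{v\in\mathcal C(\mathcal Y)}\inf_T\mathcal L(v,T),\qquad \mathcal L(v,T)=\mathcal F(\pi_T)-\int v(y)\,d\pi_T+\int v\,d\mathbb Q.\tag{1}$$

The inner problem ranges over all of $\Pi(\mathbb P)$, so we approximate $\mathcal F$ on that set.

**Energy distance.** The energy distance $\mathcal E$ is defined by

$$\mathcal E^2(\pi,\pi')=-\tfrac12\iint\|w-w'\|\,d(\pi-\pi')(w)\,d(\pi-\pi')(w').$$

It equals $\|\int\phi\,d(\pi-\pi')\|$ for a Hilbert-valued feature map with $\|\phi(w)\|^2=\|w\|$ and $\|\phi(w)-\phi(w')\|^2=\|w-w'\|$ (Sejdinovic et al., 2013).

**Plug-in estimators.** Let $\hat\pi_K$ be the empirical distribution of $K$ samples from $\pi$. If $\mathcal F$ is 1-Lipschitz in $\mathcal E$ on all distributions, then $\mathcal F(\hat\pi_K)$ has bias at most $K^{-1/2}$ in every dimension. Small bias does not prevent bad local minima.

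For example, let $\mathbb P$ be uniform on $\{\pm1\}$, $\mathcal Y=[-1,1]$, $\mathcal F(\pi)=2|\int xy\,d\pi|$ and $v(y)=y^2$. Up to a constant, the plug-in inner objective is

$$J_K(\pi)=2\,\mathbb E\Big|\frac1K\sum_{i=1}^Kx_iy_i\Big|-\int y^2\,d\pi .$$

It vanishes for the collapsed map $T\equiv0$. Suppose that $t=\pi(y\ne0)\in(0,\frac1{2K}]$. Counting only the batches with exactly one nonzero $y_i$ gives

$$J_K(\pi)\ge\big(2(1-t)^{K-1}-1\big)\int|y|\,d\pi>0.$$

So the collapsed plan is a strict local minimum in total variation for every $K$. Yet an independent uniform sign $y$ achieves $J_K\le 2/\sqrt K-1$.

## 3 Related Work: Unbiased Estimation and Convex Approximation

**Neural OT.** Unbiased estimators are known for classic, weak quadratic, kernel and class-guided costs (Korotin et al., 2023a,b; Asadulaev et al., 2024). Tarasov et al. (2025) study the separate question of the error caused by a finite dataset, for the quadratic cost.

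**Unbiased estimation.** Functionals with an unbiased $K$-sample estimator are the polynomials of degree at most $K$ in the distribution (Halmos, 1946). Frongillo et al. (2022) use this to characterize proper losses for black-box generative models. Our question is how large the degree of a *convex* approximating polynomial must be.

A random, unbounded number of samples permits more. Examples are multilevel debiasing (Blanchet & Glynn, 2015) and the exact softmax sampler of Dughmi et al. (2017). We keep the batch size fixed, as neural OT solvers do.

**Convex approximation.** On a finite space, $\mathbb E\mathcal F(\hat\pi_K)$ is a Bernstein polynomial. These are known not to preserve convexity (Chang & Davis, 1984). Convex polynomials are nevertheless dense among continuous convex functions on a compact convex set in $\mathbb R^n$ (Shvedov, 1981; see also Bondarenko & Prymak, 2010). Discretizing $\mathcal W$ makes $n$ exponential in $D$, so a useful result needs degree polylogarithmic in $n$. We know of no earlier result of this kind, nor of a lower bound like Theorem 4.

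## 4 Convex Surrogates for General Cost Functionals

All proofs are in Appendix A.

**Definition 1 (Convex surrogate).** A $(K,\varepsilon)$-*surrogate* of $\mathcal F:\Pi(\mathbb P)\to\mathbb R$ is a convex functional $\mathcal G$ on $\Pi(\mathbb P)$ such that, for all $\pi\in\Pi(\mathbb P)$,

$$|\mathcal G(\pi)-\mathcal F(\pi)|\le\varepsilon\qquad\text{and}\qquad\mathcal G(\pi)=\mathbb E\,H(w_1,\dots,w_K).$$

Here the $w_i\sim\pi$ are independent. The estimator $H$ does not depend on $\pi$ and may use independent auxiliary randomness.

All the surrogates we construct are weakly continuous.

### 4.1 Functionals Lipschitz in the Energy Distance

Let $\phi$ be a continuous map from $\mathcal W$ to the unit ball of a Hilbert space. Its *Gaussian width* is $\mathbb E\sup_w g_w$, where $g$ is a separable centered Gaussian process with covariance $\langle\phi(w),\phi(w')\rangle$.

**Theorem 1 (Surrogates for Lipschitz functionals).** *Let $\phi$ have Gaussian width at most $\omega$, where $\omega\ge1$. Let $\mathcal F:\Pi(\mathbb P)\to\mathbb R$ be convex with $|\mathcal F(\pi)-\mathcal F(\pi')|\le\|\int\phi\,d(\pi-\pi')\|$. For every $\varepsilon\in(0,\frac12]$ and $K\ge\omega/\varepsilon^3$, the functional $\mathcal F$ has a $(K,3\varepsilon)$-surrogate. For the energy distance, one may take $\omega=C\sqrt D$.*

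To define the estimator, let $\psi$ be a finite-dimensional orthogonal projection of $\phi$ with $\sup_w\|\psi(w)-\phi(w)\|\le\varepsilon/2$. It exists by compactness. Put $b_\nu=\int\psi\,d\nu$ and $\hat b=\frac1K\sum_i\psi(w_i)$, and draw a standard Gaussian vector $g$. Then

$$H=\inf_{\nu\in\Pi(\mathbb P)}\Big\{\mathcal F(\nu)+\frac{\|\hat b-b_\nu\|^2}{2\varepsilon}-\frac\varepsilon\omega\langle g,b_\nu\rangle\Big\}+\frac\varepsilon{K^2}\sum_{i<i'}e^{\langle\psi(w_i),\psi(w_{i'})\rangle}.\tag{2}$$

The first term is a randomly tilted proximal step. The tilt makes its negative curvature small enough for the second term, a weak repulsion between samples, to absorb.

**Relation to prior works.** Gaussian tilts, and error bounds by Gaussian width, are familiar from private optimization and query release (Kifer et al., 2012; Nikolov et al., 2013). Here they serve to make the expectation convex in the sampling distribution.

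### 4.2 Functionals with an Approximate Estimator

We first consider a worst-case cost

$$\mathcal F(\pi)=\max_{j\le M}\Big\{a_j+\int c_j\,d\pi\Big\},\qquad a_j\in\mathbb R,\quad c_j:\mathcal W\to[-1,1]\text{ continuous}.\tag{3}$$

Round each sample $w_i$ to a vector $s^i\in\{\pm1\}^M$ of independent signs with means $c_j(w_i)$. With $\beta=\sqrt K/72$, put

$$Z_j=\exp\Big(\beta a_j+\frac\beta K\sum_is^i_j\Big),\qquad Z=\sum_jZ_j,\qquad q_{ii'}=\sum_j\frac{Z_j}{Z}s^i_js^{i'}_j,$$

$$H=\frac1\beta\Big[\log Z+\frac1{4K^2}\sum_{i<i'}\frac1{32-q_{ii'}}\Big].\tag{4}$$

The second term is again a repulsion. This time its kernel is weighted by the softmax of the batch.

**Theorem 2 (Surrogates for worst-case costs).** *For $M,K\ge2$, the expectation $\mathcal G$ of (4) is convex. For $\mathcal F$ as in (3), it satisfies*

$$0\le\mathcal G-\mathcal F\le\frac{75\log M}{\sqrt K}.$$

Since the dependence on $M$ is logarithmic, we can afford exponentially many costs. This gives the general result.

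**Theorem 3 (From an estimator to a convex surrogate).** *Let $\mathcal F:\Pi(\mathbb P)\to\mathbb R$ be convex, $\varepsilon\in(0,\frac12]$ and $\Lambda\ge1$. Suppose that some $h:\mathcal W^k\to[-1,1]$ is $\Lambda$-Lipschitz in each argument and satisfies $|\int h\,d\pi^{\otimes k}-\mathcal F(\pi)|\le\varepsilon$ on $\Pi(\mathbb P)$. Then $\mathcal F$ has a $(K,10\varepsilon)$-surrogate with*

$$K\le C\,k^8\varepsilon^{-6}D^4\log^4(3k^2\Lambda/\varepsilon).$$

### 4.3 A Polynomial Lower Bound

**Theorem 4 (Convexity requires a large batch).** *Let $\varepsilon_0=5\cdot10^{-6}$. For every $D\ge3$, there are finite sets $\mathcal X,\mathcal Y$ with $\mathcal X\times\mathcal Y$ in the unit sphere of $\mathbb R^D$, a distribution $\mathbb P$, and a convex functional $\mathcal F$ that is 1-Lipschitz in the energy distance, such that every $(K,\varepsilon_0)$-surrogate of $\mathcal F$ has*

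$$K\ge c\,(D/\log D)^{1/5}.$$

The source in this example has two classes, and $\mathcal F$ is a worst-case weighted squared norm of the mean output of one class. Evaluating this norm on a sample average meets the assumptions of Theorem 3 with $k=O(\varepsilon^{-2})$ and $\Lambda=O(1)$. So a power of $D$ is needed there too.

The proof uses only that the surrogate is a convex polynomial of degree at most $K$. It therefore also covers estimators that draw several latent vectors per input, with $K$ draws in total.

The argument has three steps. Convexity forces the symmetrized estimator, as a function of any two samples, to factor through a Hilbert space. In a Gaussian model, this makes its expectation analytic and bounded in a strip whose width does not depend on $D$. Such a function cannot distinguish a random walk from a pseudorandom one, whereas $\mathcal F$ can.

**Relation to prior works.** The analytic disc in the proof follows the idea of the classical tube and cross theorems (see Jarnicki & Pflug, 2011). Random walks with pseudorandom steps come from Chattopadhyay et al. (2019). Nemirovski & Semenov (1973) found obstructions to polynomial approximation on a Hilbert ball. Those do not apply here, since non-convex polynomials in $\pi$ approximate $\mathcal F$ at a dimension-free rate.

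## 5 Learning with Convex Surrogates

Let $\mathcal R(\pi)=-\frac12\iiint\|y-y'\|\,d\pi(y|x)\,d\pi(y'|x)\,d\mathbb P(x)$ be the conditional interaction energy. It has an unbiased estimator with two latent draws per input. Asadulaev et al. (2024, Appendix D) show that it is lower semi-continuous and 1-strongly convex in the metric $\rho$ given by

$$\rho^2(\pi,\pi')=2\int\mathcal E^2\big(\pi(\cdot|x),\pi'(\cdot|x)\big)\,d\mathbb P(x).$$

The duality gaps of a pair $(\hat v,\hat T)$ in (1) are

$$\varepsilon_1=\mathcal L(\hat v,\hat T)-\inf_T\mathcal L(\hat v,T),\qquad\varepsilon_2=\sup_v\inf_T\mathcal L(v,T)-\inf_T\mathcal L(\hat v,T).$$

**Corollary 1 (Error of the recovered plan).** *Let $\mathcal G$ be a weakly continuous $(K,\varepsilon)$-surrogate of a convex lower semi-continuous $\mathcal F$, and let $\gamma>0$. Let $\pi^*$ be the OT plan for $\mathcal F+\gamma\mathcal R$. If $(\hat v,\hat T)$ has duality gaps $\varepsilon_1,\varepsilon_2$ in problem (1) for $\mathcal G+\gamma\mathcal R$, then*

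$$\rho(\pi_{\hat T},\pi^*)\le\sqrt{2/\gamma}\,\big(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}+\sqrt\varepsilon\big).$$

Every term of this maximin problem has an unbiased estimator. Its inner objective is convex in the plan, so local minima like the one in §2 cannot occur.

**Example: worst-class guidance.** Let $\mathbb P=\sum_{n\le N}\alpha_n\mathbb P_n$, where the supports of the classes partition $\mathcal X$. Let $\mu_n$ be the output distribution of class $n$, and $\mathbb Q_n$ its target. The functional $\max_n\alpha_n\mathcal E(\mu_n,\mathbb Q_n)$ is convex, but in general it is not a polynomial. Theorem 1 applies with the feature map that places the energy feature of $y$ in the $n$-th of $N$ orthogonal spaces when $x$ has class $n$. Dudley's bound gives width $O(\sqrt{D+\log N})$, so a batch of size $O(\varepsilon^{-3}\sqrt{D+\log N})$ suffices.

## 6 Discussion

At a small fixed accuracy, the worst-case batch size for convex functionals that are 1-Lipschitz in the energy distance lies between $c(D/\log D)^{1/5}$ and $C\sqrt D$. We have not determined the exponent.

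Our results concern batch size only. Estimator (2) solves a convex program, and Theorem 3 may use exponentially many costs. Convexity in the plan does not imply convexity in network weights. Finally, Theorem 4 concerns uniform approximation on $\Pi(\mathbb P)$ with a bounded batch. It does not cover batches of random, unbounded size.

## A Proofs

For a kernel $\kappa$ and a finite signed measure $u$ of total mass zero, write $I_u[\kappa]=\iint\kappa\,du\,du$. Terms of $\kappa$ that depend on only one argument contribute nothing. If $H$ is bounded and symmetric and $\mathcal G(\pi)=\int H\,d\pi^{\otimes K}$, then

$$\frac{d^2}{dt^2}\mathcal G(\pi+tu)\Big|_{t=0}=K(K-1)\int I_u[H(\cdot,\cdot,z)]\,d\pi^{\otimes(K-2)}(z).\tag{5}$$

To prove that $\mathcal G$ is convex, it thus suffices to show $I_u[H(\cdot,\cdot,z)]\ge0$ for all $u$ and $z$.

### A.1 Proofs of Results of §4.1

**Proof of Theorem 1.** Put $\sigma=\varepsilon^2/\omega$ and

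$$f_0(b)=\inf_{\nu\in\Pi(\mathbb P)}\Big\{\mathcal F(\nu)+\frac{\|b-b_\nu\|^2}{2\varepsilon}\Big\},\qquad f(b)=\mathbb E\Big[f_0(b+\sigma g)-\frac{\sigma^2\|g\|^2}{2\varepsilon}\Big].$$

The function $f_0$ is convex, as a partial infimum of a jointly convex function. Also, $f_0-\|\cdot\|^2/(2\varepsilon)$ is concave, as an infimum of affine functions. Hence $f_0$ has a Lipschitz gradient and $0\preceq\nabla^2f_0\preceq I/\varepsilon$ almost everywhere. Expanding the square shows that the first term of (2), averaged over $g$, equals $f(\hat b)$.

**Accuracy.** From this representation, $f_0-\varepsilon\le f\le f_0$. The upper bound exchanges the expectation and the infimum. The lower bound uses $\mathbb E\max_w\langle g,\psi(w)\rangle\le\omega$, which holds because projections do not increase Gaussian width.

Since $|\mathcal F(\pi)-\mathcal F(\nu)|\le\|b_\pi-b_\nu\|+\varepsilon$, we have $\mathcal F(\pi)-\frac32\varepsilon\le f_0(b_\pi)\le\mathcal F(\pi)$. The Hessian bound gives $0\le\mathbb Ef(\hat b)-f(b_\pi)\le1/(2\varepsilon K)\le\varepsilon$. The second term of (2) lies in $[0,e\varepsilon/2]$. Together, these give $|\mathcal G-\mathcal F|\le3\varepsilon$.

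**Convexity.** Fix $w_3,\dots,w_K$. Put $z=\frac1K\sum_{i\ge3}\psi(w_i)$, $a=\psi(w_1)$ and $a'=\psi(w_2)$. Up to terms depending on only one of $a,a'$, the quantity $K^2f(\hat b)$ equals

$$\int_0^1\!\!\int_0^1\Big\langle a,\nabla^2f\Big(z+\frac{sa+ta'}K\Big)a'\Big\rangle\,ds\,dt .$$

Let $\delta=1/(K\sigma)\le\varepsilon$, $A=\nabla^2f_0(z+\sigma g)$ and $L(a)=\exp(\delta\langle g,a\rangle-\delta^2\|a\|^2/2)$. Shifting the Gaussian variable gives

$$\nabla^2f\Big(z+\frac{sa+ta'}K\Big)=\mathbb E\big[A\,L(sa)L(ta')\big]\,e^{-\delta^2st\langle a,a'\rangle}.$$

Expanding the last exponential, we obtain

$$K^2I_u[f(\hat b)]=\sum_{p\ge0}\frac{(-\delta^2)^p}{p!}\,\mathbb E\langle U_p,(A\otimes I)U_p\rangle,\qquad U_p=\int\!\!\int_0^1s^pL(sa)\,a^{\otimes(p+1)}\,ds\,du .$$

The term $p=0$ is nonnegative because $A\succeq0$. To bound the others, put $m_r=\|\int a^{\otimes r}du\|$. The identity $\mathbb E L(sa)L(ta')=e^{\delta^2st\langle a,a'\rangle}$ gives

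$$\mathbb E\|U_p\|^2=\sum_{l\ge0}\frac{\delta^{2l}}{l!}\,\frac{m_{p+l+1}^2}{(p+l+1)^2}.$$

We use $\|A\|\le1/\varepsilon$ and group the terms by $r=p+l$. Since $2\delta^2\le1$,

$$K^2I_u[f(\hat b)]\ge-\frac1\varepsilon\sum_{r\ge1}\frac{(2\delta^2)^r}{r+1}\,\frac{m_{r+1}^2}{(r+1)!}\ge-\frac{\delta^2}\varepsilon\sum_{r\ge1}\frac{m_r^2}{r!}\ge-\varepsilon\,I_u\big[e^{\langle a,a'\rangle}\big].$$

The second term of (2) contributes exactly $\varepsilon I_u[e^{\langle a,a'\rangle}]$ to $K^2I_u[\mathbb E_gH]$. So $\mathcal G$ is convex by (5).

**Energy distance.** For $r\le1$, the image of $\mathcal W$ under the energy feature map is covered by $(3/r^2)^D$ balls of radius $r$. Dudley's entropy integral bounds its width by $C\sqrt D$. ∎

### A.2 Proofs of Results of §4.2

**Proof of Theorem 2. Accuracy.** Let $\hat F=\max_j\{a_j+\frac1K\sum_is^i_j\}$. Then $0\le H-\hat F\le(\log M+\frac1{248})/\beta$. Jensen's inequality and the sub-Gaussian maximal inequality give $0\le\mathbb E\hat F-\mathcal F\le\sqrt{2\log M/K}$. Adding these gives the stated bound. After averaging over the rounding, $H$ is a polynomial in the numbers $c_j(w_i)$, so $\mathcal G$ is weakly continuous.

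**Convexity.** The law of $s^i$ is linear in $\pi$, so we may apply (5) on $\{\pm1\}^M$. Fix $s^3,\dots,s^K$ and write $s=s^1$, $s'=s^2$.

Let $p$ be the probability vector with $p_j\propto\exp(\beta a_j+\frac\beta K\sum_{i\ge3}s^i_j)$. In this proof, inner products and norms are those of $L^2(p)$ and its tensor powers, and vectors are multiplied coordinatewise. Let $P$ be the orthogonal projection onto mean-zero vectors, and let $\tau=\tanh(\beta/K)\le1/(72\sqrt K)$. Define

$$S=\frac{s+\tau}{1+\tau\langle s,1\rangle},\qquad A=\tau PS,$$

and define $S',A'$ from $s'$ in the same way. Put $\alpha=\langle A,A'\rangle$. Since $s_j^2=1$,

$$1+A=\frac{1+\tau s}{1+\tau\langle s,1\rangle},\qquad s(1+A)=S,\qquad\|S\|\le2 .$$

The factor $e^{\beta s_j/K}$ is proportional to $1+\tau s_j$. Hence $Z_j/Z=p_j(1+A_j)(1+A'_j)/(1+\alpha)$, and $\log Z$ equals $\log(1+\alpha)$ up to terms depending on only one of $s,s'$. For distinct $i,i'\ge3$,

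$$q_{12}=\frac{\langle S,S'\rangle}{1+\alpha},\qquad q_{1i}=\frac{\langle s^iS,1+A'\rangle}{1+\alpha},\qquad q_{ii'}=\frac{\langle s^is^{i'}(1+A),1+A'\rangle}{1+\alpha}.$$

Fix a signed measure $u$ of mass zero, and put

$$m_l=\Big\|\int S^{\otimes l}du\Big\|,\quad N^2=\sum_{l\ge1}64^{-l}m_l^2,\quad V=\Big\|\int A\,du\Big\|,\quad U=2V+256\tau^2N.$$

We have $m_l\le8^lN$, $A=\tau PS$ and $16\tau\le1$. So, for all $l,r\ge0$,

$$\Big\|\int S^{\otimes l}\otimes A^{\otimes r}du\Big\|\le8^l(8\tau)^rN\le8^l2^{-r}N,\qquad\Big\|\int A^{\otimes r}du\Big\|\le2^{-r}U.\tag{6}$$

We now bound the terms of (4).

*The logarithm.* The power series of $\log(1+\alpha)$ and the first inequality in (6) give

$$I_u[\log(1+\alpha)]\ge V^2-(256\tau^2N)^2.$$

*The pair $(1,2)$.* Let $\kappa=\langle S,(I-32\tau^2P)S'\rangle$. Then

$$\frac1{32-q_{12}}=\frac{1+\alpha}{32-\kappa}=(1+\alpha)\sum_{l\ge0}\frac{\kappa^l}{32^{l+1}}.$$

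Since $\frac12I\preceq I-32\tau^2P\preceq I$, the kernels $\alpha\kappa^l$ are positive semidefinite and $I_u[\kappa^l]\ge2^{-l}m_l^2$. Therefore $I_u[1/(32-q_{12})]\ge N^2/32$.

*The other pairs.* Expand $1/(32-q)$ and $1/(1+\alpha)$ in geometric series and multiply out. Each monomial is a product of constants, linear forms and bilinear forms, all of norm at most one. Every bilinear form has one primed and one unprimed argument. The monomial thus has the form $\langle S^{\otimes l}\otimes A^{\otimes r},O\,A'^{\otimes r'}\rangle$ with $\|O\|\le1$.

By (6), the value of $I_u$ on such a monomial is at most $NU\,8^l2^{-r-r'}$ in absolute value. When $l=0$, it is also at most $U^22^{-r-r'}$. Summing these bounds amounts to replacing $q_{1i}$ by $8\cdot\frac32/\frac34=16$, and $q_{ii'}$ by $(\frac32)^2/\frac34=3$. Hence

$$\Big|I_u\Big[\frac1{32-q_{1i}}\Big]\Big|\le\frac{NU}{16},\qquad\Big|I_u\Big[\frac1{32-q_{ii'}}\Big]\Big|\le\frac{U^2}{29}.$$

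By symmetry, the first bound holds for $q_{2i}$ too.

*The sum.* There are at most $2K$ pairs of the first kind and $K^2/2$ of the second. Put $n=N/K$ and $\xi=256K\tau^2\le\frac1{20}$, so that $U=2V+\xi n$. Using $nU/8\le n^2/64+U^2/4$ and $U^2\le8V^2+2\xi^2n^2$, we get

$$\begin{aligned}\beta I_u[H]&\ge V^2-\xi^2n^2+\frac14\Big(\frac{n^2}{32}-\frac{nU}8-\frac{U^2}{58}\Big)\\&\ge V^2-\xi^2n^2+\frac{n^2}{256}-\frac{U^2}{14}\;\ge\;\frac37V^2+\Big(\frac1{256}-\frac87\xi^2\Big)n^2\;\ge\;0.\qquad\blacksquare\end{aligned}$$

**Proof of Theorem 3.** We may assume that $h$ is symmetric. Let $\delta=\varepsilon/(k^2\Lambda)$ and $\ell=D\log(3/\delta)$. Choose a $\delta$-net $\mathcal N\subset\mathcal W$ with $\log|\mathcal N|\le\ell$, and put

$$\Theta=\{\pm k\,h(z,\cdot):z\in\mathcal N^{k-1}\}.$$

Take $\pi,\nu\in\Pi(\mathbb P)$. In $\int h\,d\pi^{\otimes k}$, replace $\pi$ by $\nu$ one argument at a time, and round the other arguments to $\mathcal N$. The rounding costs at most $2k^2\Lambda\delta=2\varepsilon$, so

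$$\mathcal F(\pi)-\mathcal F(\nu)\le4\varepsilon+\max_{\theta\in\Theta}\int\theta\,d(\pi-\nu).$$

Let $\mathcal F^*(\theta)=\sup_{\nu\in\Pi(\mathbb P)}\{\int\theta\,d\nu-\mathcal F(\nu)\}$, which is finite. The expression $\mathcal F(\nu)+\int\theta\,d(\pi-\nu)$ is convex in $\nu$. It is affine and continuous in $\theta$ on the compact set $\operatorname{conv}\Theta$. The minimax theorem (Fan, 1953) therefore gives

$$\mathcal F(\pi)-4\varepsilon\le\max_{\theta\in\operatorname{conv}\Theta}\Big\{\int\theta\,d\pi-\mathcal F^*(\theta)\Big\}\le\mathcal F(\pi).\tag{7}$$

Next we use Maurey's sampling argument, with $n=\lceil2k^2\varepsilon^{-2}\log(4|\mathcal N|)\rceil$. By Hoeffding's inequality and a union bound, each $\theta\in\operatorname{conv}\Theta$ is within $\varepsilon$ on $\mathcal N$ of an average of $n$ elements of $\Theta$. These functions are $k\Lambda$-Lipschitz, so the distance on $\mathcal W$ is at most $3\varepsilon$.

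Restricting the maximum in (7) to such averages loses at most $6\varepsilon$. The resulting functional $\mathcal F'$ satisfies $\mathcal F-10\varepsilon\le\mathcal F'\le\mathcal F$. Moreover, $\mathcal F'/k$ has the form (3) with $\log M\le Ck^3\ell^2/\varepsilon^2$. Apply Theorem 2 to $\mathcal F'/k$ with $K=\lceil(7.5\,k\varepsilon^{-1}\log M)^2\rceil$, and multiply the surrogate by $k$. ∎

### A.3 Proofs of Results of §4.3

In the next three lemmas, $K\ge3$, and $G$ is a convex polynomial of degree at most $K$ on the distributions on $\{\pm1\}^d$, with $|G|\le2$. Write $G(\mu)=\int h\,d\mu^{\otimes K}$ with $h$ symmetric, and put $B=14(2e)^{2K}$.

**Lemma 1 (Factorization).** *For every $z\in(\{\pm1\}^d)^{K-2}$, there are maps $p,q$ into a Euclidean space such that $h(y,y',z)=\langle p(y),q(y')\rangle$ and $\|p\|^2,\|q\|^2\le B$ everywhere.*

*Proof.* Let $\mu_J=|J|^{-1}\sum_{i\in J}\delta_{y_i}$. The polarization identity reads

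$$h(y_1,\dots,y_K)=\frac1{K!}\sum_{\emptyset\ne J\subset[K]}(-1)^{K-|J|}|J|^K\,G(\mu_J).$$

The absolute values of its coefficients sum to at most $(2e)^K$. So $|h|\le b:=2(2e)^K$.

Apply the same identity to the last $K-2$ arguments. It expresses $h(\cdot,\cdot,z)$ as a linear combination, of total absolute weight at most $(2e)^K$, of kernels $\kappa=\int h(\cdot,\cdot,z')\,d\mu^{\otimes(K-2)}(z')$.

By (5) and convexity, $I_u[\kappa]\ge0$ for all $u$ of mass zero. This holds first for $\mu$ of full support, and then for all $\mu$ by continuity. For a fixed point $o$, the kernel $\kappa(y,y')-\kappa(y,o)-\kappa(o,y')+\kappa(o,o)$ is therefore positive semidefinite, with diagonal at most $4b$. Adding back the three rank-one terms factorizes $\kappa$ with squared norms at most $7b$. A weighted direct sum of these factorizations proves the lemma. ∎

For $v\in(0,1)^d$ and $g\in\mathbb R^d$, let $\mu_{v,g}$ be the law of the vector with coordinates $\operatorname{sign}(\sqrt{v_j}\,g_j+\sqrt{1-v_j}\,g'_j)$, where $g'$ is standard Gaussian. Define $\Phi(v)=\mathbb E\,G(\mu_{v,g})$, where $g$ is also standard Gaussian.

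**Lemma 2 (A dimension-free strip).** *There is an absolute constant $c_0\in(0,1]$ with the following property. The function $\Phi$ extends holomorphically to $\{\operatorname{Re}v\in(0,\frac34)^d\}$, and $|\Phi(v)|\le B$ there whenever $\|\operatorname{Im}v\|_\infty\le c_0/K^2$.*

*Proof.* For a complex symmetric $K\times K$ matrix $\Sigma$ with $\operatorname{Re}\Sigma\succ0$, let $\gamma_\Sigma$ be the complex Gaussian density with Fourier transform $e^{-t^\top\Sigma t/2}$. For $X\in\mathbb R^{K\times d}$ with rows $X_a$ and columns $X^j$, put

$$\Xi(\Sigma^1,\dots,\Sigma^d)=\int h(\operatorname{sign}X_1,\dots,\operatorname{sign}X_K)\prod_j\gamma_{\Sigma^j}(X^j)\,dX.$$

This function is holomorphic, since $h$ is bounded and $\operatorname{Re}(\Sigma^{-1})\succ0$. With $\Sigma(t)=I+t(\mathbf 1\mathbf 1^\top-I)$, we have $\Phi(v)=\Xi(\Sigma(v_1),\dots,\Sigma(v_d))$. This gives the extension.

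**First**, we bound $\Xi$ when only one pair of samples has a complex covariance. Suppose that $\operatorname{Re}\Sigma^j\succeq I/8$ for all $j$. Suppose also that, for one pair $a\ne b$, every $\operatorname{Im}\Sigma^j$ vanishes outside the entries $(a,b)$ and $(b,a)$, where it has modulus less than $1/8$.

Condition on the other rows, which have a real Gaussian law. The conditional density of $(X_{aj},X_{bj})$ has a real mean. Its covariance is a Schur complement, with real diagonal $s_j^2,t_j^2$, off-diagonal entry $\kappa_j$, and real part at least $I/8$. Thus

$$|\operatorname{Re}\kappa_j|\le\sqrt{(s_j^2-\tfrac18)(t_j^2-\tfrac18)}\le s_jt_j-\tfrac18,$$

so $\varrho_j=\kappa_j/(s_jt_j)$ satisfies $|\varrho_j|<1$.

Mehler's formula extends analytically to such $\varrho_j$. It says that the conditional integral of a product $f(X_a)f'(X_b)$ of bounded functions equals $\sum_{\mathbf n\in\mathbb N^d}\varrho^{\mathbf n}f_{\mathbf n}f'_{\mathbf n}$. Here $f_{\mathbf n},f'_{\mathbf n}$ are the orthonormal Hermite coefficients for the two real conditional marginals. The sum has modulus at most $\|f\|_2\|f'\|_2$. Apply this to each coordinate of the factorization in Lemma 1 and use Cauchy–Schwarz. We obtain $|\Xi|\le B$.

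**Second**, we pass to all pairs by the maximum principle. Let $N=\binom K2\ge3$, let $\chi(\theta)=(1-N|\theta|/\pi)_+$ on $[-\pi,\pi]$, extended periodically, and put

$$\tau(\zeta)=\frac i{2\pi}\int_{-\pi}^\pi\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}\,\chi(\theta)\,d\theta .$$

Since $\chi$ is Lipschitz, $\tau$ extends continuously to the closed unit disc. It satisfies $\operatorname{Im}\tau(e^{i\theta})=\chi(\theta)$ and $\tau(0)=i/(2N)$. Moreover,

$$|\tau(e^{i\theta})|\le\frac C{1+N|\theta|},\qquad|\theta|\le\pi.\tag{8}$$

For $|\theta|\ge2\pi/N$, this follows from the definition, because $\int\chi=\pi/N$ and the kernel is $O(1/|\theta|)$ on the support of $\chi$. For $|\theta|\le2\pi/N$, use

$$|\operatorname{Re}\tau(e^{i\theta})|=\frac1{2\pi}\Big|\int_0^\pi\big(\chi(\theta-t)-\chi(\theta+t)\big)\cot(t/2)\,dt\Big|.$$

The integrand is $O(N)$ and vanishes for $t>3\pi/N$.

Number the pairs by $l=1,\dots,N$. Let $R(\zeta)$ be the symmetric matrix with zero diagonal whose entry for pair $l$ is $c_0\tau(e^{2\pi il/N}\zeta)$. By (8), a small absolute $c_0$ makes the Frobenius norm of $R$ at most $1/10$ on the circle, and hence in the disc. The rotated copies of $\chi$ are positive on disjoint arcs. So at each point of the circle, at most one pair has a non-real entry.

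For real $v\in(0,\frac34)^d$ and $\xi\in[-1,1]^d$, consider

$$\zeta\mapsto\Xi\big(\Sigma(v_1)+\xi_1R(\zeta),\dots,\Sigma(v_d)+\xi_dR(\zeta)\big).$$

Since $\Sigma(v_j)\succeq I/4$, this function is holomorphic in the disc and continuous on its closure. The first step bounds it by $B$ on the circle. Its value at zero is $\Phi(v+ic_0\xi/(2N))$, and $2N\le K^2$. ∎

For $\alpha\in\mathbb R^d$, put $v(\alpha)_j=(2+\sin\alpha_j)/8$. Set

$$\eta=10^{-4},\qquad\lambda=c_0/K^2,\qquad n=\lceil4/\lambda^2\rceil,\qquad r=\lceil\log_2(2nB/\eta)\rceil .$$

We compare two laws of $\alpha=n^{-1/2}(\xi^1+\dots+\xi^n)$, where the steps $\xi^t\in\{\pm1\}^d$ are independent.

- Under $\mathsf U$, each step is uniform.
- Under $\mathsf R$, each step has $r$-wise independent uniform coordinates and takes at most $(2d)^r$ values.

To construct the latter, evaluate a random polynomial of degree less than $r$ at $d$ points of a binary field of size at most $2d$, and keep one bit of each value. Since $n=O(K^4)$ and $r=O(K)$,

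$$\log|\operatorname{supp}\mathsf R|\le nr\log(2d)\le CK^5\log(2d).\tag{9}$$

Neither law depends on $G$.

**Lemma 3 (The walks are indistinguishable).** $|\mathbb E_{\mathsf R}\Phi(v(\alpha))-\mathbb E_{\mathsf U}\Phi(v(\alpha))|\le\eta$.

*Proof.* By Lemma 2, $\Psi(\alpha)=\Phi(v(\alpha))$ is holomorphic and bounded by $B$ for $\|\operatorname{Im}\alpha\|_\infty\le\lambda$. Fix a real $\alpha$. The $l$-th Taylor coefficient of $t\mapsto\Psi(\alpha+t\xi)$ is a polynomial of degree at most $l$ in $\xi\in\{\pm1\}^d$. By Cauchy's estimate, its modulus is at most $B\lambda^{-l}$.

The terms with $l\le r$ have the same expectation under both step distributions. At $t=n^{-1/2}\le\lambda/2$, the remaining terms sum to at most $B2^{-r}$. Replacing the $n$ steps one at a time therefore changes the expectation by at most $2nB2^{-r}\le\eta$. ∎

**Proof of Theorem 4.** Let $d=D-1$ and $K=\lfloor c_1(d/\log(2d))^{1/5}\rfloor$. Choose the absolute constant $c_1$ so that the right side of (9) is at most $2\eta^2d$. We may assume $K\ge3$, since otherwise the theorem is trivial for small enough $c$.

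**The functional.** Put $a(t)=\frac2\pi\arcsin\frac{2+\sin t}8$ and $\bar a(\alpha)=\frac1d\sum_ja(\alpha_j)$. The weights

$$e_j(\alpha)=\tfrac12\big(1+a(\alpha_j)-\bar a(\alpha)\big)$$

lie in $[0,1]$ and average to $\frac12$. For a distribution $\mu$ on $\{\pm1\}^d$ with mean vector $m(\mu)$, define

$$F(\mu)=\max_{\alpha'\in\operatorname{supp}\mathsf R}\ \frac1d\sum_je_j(\alpha')\,m_j(\mu)^2 .$$

This functional is convex, takes values in $[0,1]$, and is 2-Lipschitz in $m(\mu)/\sqrt d$.

**It distinguishes the walks.** By Sheppard's formula for the correlation of Gaussian signs, $\mathbb E_g\,m_j(\mu_{v(\alpha),g})^2=a(\alpha_j)$. Under both laws, the coordinates $\alpha_j$ are pairwise independent and have the same distribution. Let $a_0$ and $s^2$ be the mean and variance of $a(\alpha_1)$. Since $|a(t)-a(t')|\ge|\sin t-\sin t'|/(4\pi)$,

$$s^2\ge\frac{\operatorname{Var}(\sin\alpha_1)}{16\pi^2}=\frac{1-\cos^n(2/\sqrt n)}{32\pi^2}\ge\frac{1-e^{-2}}{32\pi^2}>24\eta.$$

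Under $\mathsf R$, we may choose $\alpha'=\alpha$ in the maximum. This gives

$$\mathbb E_{\mathsf R}F(\mu_{v(\alpha),g})\ge\frac{a_0}2+\frac12\Big(1-\frac1d\Big)s^2>\frac{a_0}2+6\eta .$$

Under $\mathsf U$, the variables $m_j^2$ are independent, lie in $[0,1]$ and have mean $a_0$. The sub-Gaussian maximal inequality and (9) give

$$\mathbb E_{\mathsf U}F(\mu_{v(\alpha),g})\le\frac{a_0}2+\sqrt{\frac{\log|\operatorname{supp}\mathsf R|}{2d}}\le\frac{a_0}2+\eta .$$

The two expectations differ by more than $5\eta$. If a convex polynomial $G$ of degree at most $K$ satisfied $|G-F|\le\eta$, Lemma 3 would bound their difference by $3\eta$. So no such polynomial exists.

**The transport problem.** Let $\mathcal X=\{\pm1/\sqrt2\}$ with $\mathbb P$ uniform, and let $\mathcal Y=(2d)^{-1/2}\{\pm1\}^d$. Then $\mathcal W$ lies in the unit sphere. Let $\mu_\pi$ be the law of $\sqrt{2d}\,y$ given $x=1/\sqrt2$, and put $\mathcal F(\pi)=F(\mu_\pi)/20$. This functional is convex on $\Pi(\mathbb P)$.

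For $u=\pi-\pi'$, put $M_l=\|\int w^{\otimes l}du\|$. On the sphere, $\|w-w'\|=\sqrt2\,(1-\langle w,w'\rangle)^{1/2}$. The binomial series gives

$$\mathcal E^2(\pi,\pi')\ge\frac{\sqrt2}4M_1^2+\frac{\sqrt2}{16}M_2^2.$$

Since $m(\mu_\pi)/\sqrt d=\int(\sqrt2+2x)\,y\,d\pi$, we obtain

$$\frac{\|m(\mu_\pi)-m(\mu_{\pi'})\|}{\sqrt d}\le\sqrt2M_1+2M_2\le10\,\mathcal E(\pi,\pi').$$

Thus $\mathcal F$ is 1-Lipschitz in $\mathcal E$.

Suppose that $\mathcal G$ were a surrogate of accuracy $\varepsilon_0=\eta/20$ with batch size at most $K$. Fix the conditional distribution at $x=-1/\sqrt2$. Then $20\mathcal G$ is a convex polynomial in $\mu_\pi$ of degree at most $K$ within $\eta$ of $F$, which we have excluded. ∎

### A.4 Proofs of Results of §5

**Proof of Corollary 1.** Let $\pi'$ be the OT plan for $\mathcal G+\gamma\mathcal R$. For a $\gamma$-strongly convex lower semi-continuous functional, Asadulaev et al. (2024, Theorem 3) bound the distance to the OT plan by the duality gaps:

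$$\rho(\pi_{\hat T},\pi')\le\sqrt{2/\gamma}\,(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}).$$

By strong convexity at the two minimizers, each of

$$(\mathcal F+\gamma\mathcal R)(\pi')-(\mathcal F+\gamma\mathcal R)(\pi^*)\qquad\text{and}\qquad(\mathcal G+\gamma\mathcal R)(\pi^*)-(\mathcal G+\gamma\mathcal R)(\pi')$$

is at least $\frac\gamma2\rho^2(\pi',\pi^*)$. Their sum is at most $2\varepsilon$, so $\rho(\pi',\pi^*)\le\sqrt{2\varepsilon/\gamma}$. The triangle inequality completes the proof. ∎
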